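# Order-Invariant Martingale Sequence Models Solve Estimating Equations and Replace Priors by Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two inductive biases are used to push a sequence model toward exchangeability. Its predictions should ignore the order of the context, and they should form a martingale under forward generation. We study the models on a finite alphabet that satisfy both constraints exactly, and give two classifications. First, their smooth long-context limits are precisely the plug-in rules of unbiased estimating equations. Every such equation occurs locally, with asymptotically correct credible intervals, whereas exchangeability allows only the likelihood equation. Second, the models that track empirical frequencies to order $1/t$, with a regularity condition on rare symbols, are in bijection with bounded inward-pointing vector fields on the simplex. Such a model is exchangeable exactly when its field is a gradient, and the field is then the score of its prior. As a consequence, a model can satisfy both constraints, be exactly Bayesian up to any given pre-training length, and still not be exchangeable.

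## 1 Introduction

A sequence model can report its uncertainty about an environment by generating the observations it has not yet seen. Ye and Namkoong [17] explain that this is Bayesian inference when the model is exchangeable. Exchangeability is hard to impose, so they propose surrogates. Their attention mask and data augmentation aim to make predictions independent of the order of the context. Their regularizer aims to make the model conditionally identically distributed (c.i.d.), so that one-step and two-step predictions agree. They compare these as alternatives. We ask what happens when both aims are met.

> *Which sequence models are both order-invariant and c.i.d., and what kind of inference do they perform?*

The two constraints pull against each other. A c.i.d. rule is easy to write as a recursion, but the result usually depends on the order of the data. An order-invariant rule is easy to write as a function of the counts, but the c.i.d. condition then becomes an infinite nonlinear system of equations. We find that this system has many solutions, with a simple structure.

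> *Both ingredients of a Bayesian model survive in a weaker form. The likelihood score becomes an arbitrary unbiased estimating function. The prior score becomes a vector field that need not be a gradient.*

Section 3 proves the first statement and shows that the autoregressive bootstrap of [17] then produces the sandwich covariance. Section 4 proves the second and draws a consequence for length generalization.

Our question sits between several known results. Fortini, Ladelli and Regazzini [10] show that exchangeability is equivalent to order invariance together with symmetry of the next two observations. The c.i.d. condition [2] asks only that these two observations have equal marginals, and c.i.d. sequences have no general De Finetti representation. Mittal et al. [15] show that order invariance does not imply the c.i.d. property. Chorbadzhiyska, Sariev and Savov [4] study both properties together for urns with a fixed reinforcement kernel. They prove that balanced c.i.d. urns are exchangeable, and describe unbalanced ones that are not. Another non-exchangeable example is the sampling rule of Stephens and Donnelly [16] in population genetics, which De Iorio and Griffiths [5] derive from a diffusion generator. The existence of non-exchangeable examples is therefore not new. Our contribution is the classification, in which the rule of [16] is the case of a linear field.

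A related literature constructs martingale posteriors [8] and proves central limit theorems for them [9, 11]. In the parametric construction of Fong and Yiu [9], the parameter is a martingale, the update depends on order, and correct coverage requires matching the update to the initial estimator. Agnoletto, Rigon and Dunson [1] obtain an order-invariant posterior mean for regression. The Bayesian bootstrap gives sandwich covariances for loss minimizers [14], but it predicts with the empirical distribution rather than the fitted model. We know of no earlier construction that realizes a general estimating equation by an exactly order-invariant, exactly c.i.d. predictor.

## 2 Preliminaries

Documents take values in $\{1,\dots,k\}$. Let $\Delta$ be the probability simplex, $\Delta^\circ$ its relative interior, $H=\{v\in\mathbb R^k:\sum_i v_i=0\}$, and $e_1,\dots,e_k$ the standard basis. For a count vector $n$ we write $t=\sum_i n_i$. Constants $C,c>0$ may change from line to line.

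### 2.1 The two inductive biases

An order-invariant model with positive predictions is a map $p:\mathbb N^k\to\Delta^\circ$ from the counts in the context to the law of the next document. We call it a **symmetric c.i.d. model** if

$$\mathcal Cp(n):=\sum_{j}p_j(n)\,\big[p(n+e_j)-p(n)\big]=0\qquad\text{for all }n. \tag{1}$$

This says that the regularizer of [17] vanishes. The model is exchangeable if and only if

$$p_i(n)\,p_j(n+e_i)=p_j(n)\,p_i(n+e_j)\qquad\text{for all }n,i,j. \tag{2}$$

Equation (1) states that $p(n)$ is the stationary distribution of the positive stochastic matrix with rows $p(n+e_j)$. That distribution exists and is unique, so backward induction gives the following.

**Lemma 1.** *Any choice of predictions in $\Delta^\circ$ at context length $T$ extends uniquely to shorter contexts subject to (1). The new predictions lie in the convex hull of the given ones.*

### 2.2 Forward generation

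Let $P_n$ be the law of the sequence generated from a context with counts $n$. Write $N_s$ for the counts at time $s\ge t$, and $X_s=N_s/s$. Under (1), $p(N_s)$ is a bounded martingale. It converges almost surely to a random $\Theta\in\Delta$, and $X_s\to\Theta$ as well [2]. Thus

$$p(n)=E_n\Theta,\qquad E_nN_s=n+(s-t)\,p(n). \tag{3}$$

The autoregressive bootstrap reports the law of $\Theta$ under $P_n$ as its posterior.

## 3 In-context learning as an estimating equation

Fix $\theta^\star\in\Delta^\circ$. Let $f$ be a $C^\infty$ map from a neighborhood of $\theta^\star$ in $\Delta$ into $\Delta$, with $f(\theta^\star)=\theta^\star$. We call $f$ the **long-context limit** of $p$ if, for some open neighborhood $U$ of $\theta^\star$,

$$r_t:=\sup\big\{\|p(n)-f(n/t)\|:\ n\text{ has total }t,\ n/t\in U\big\}\longrightarrow0 .$$

### 3.1 The possible long-context limits

An **estimating equation** [12] consists of smooth maps $\mu(\eta)\in\Delta^\circ$ and $\psi(\eta)\in\mathbb R^{d\times k}$, defined near $0\in\mathbb R^d$, such that

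$$\mu(0)=\theta^\star,\qquad \psi(\eta)\mu(\eta)=0,\qquad \psi(\eta)D\mu(\eta)=I_d. \tag{4}$$

Here $\mu$ is a parametric family, and the $j$th column of $\psi$ is the estimating function at document $j$. The second condition is unbiasedness. The third is a normalization, available whenever $\psi D\mu$ is invertible.

By the implicit function theorem, for $x$ near $\theta^\star$ the equation $\psi(\eta)x=0$ has a unique small root $h(x)$. The **plug-in rule** is $\mu\circ h$. Least squares, moment matching and smooth robust M-estimators are all of this form.

**Theorem 2.** *The following are equivalent.*

*(a) $f$ is the long-context limit of a symmetric c.i.d. model.*

*(b) $Df(x)\,(f(x)-x)=0$ near $\theta^\star$.*

*(c) Near $\theta^\star$, $f$ is the plug-in rule of an estimating equation.*

*When these hold, the model can be chosen so that $r_t=O(t^{-1+\epsilon})$ for every $\epsilon>0$. If $f$ is the long-context limit of an exchangeable model, then near $\eta=0$ we have $\psi=\mathcal I^{-1}S$, where $S=D\mu^\top\operatorname{diag}(\mu)^{-1}$ is the score and $\mathcal I=S\,D\mu$ is the Fisher information.*

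See Appendix A for the proof. The main work is (c)$\Rightarrow$(a), since the plug-in rule itself generally violates (1). Lemma 1 can repair it up to a finite horizon, but errors are amplified as they propagate backward. Equation (1) is a discrete analogue of the vector Burgers equation, and we use a standard strategy for such equations. We solve the first-order equation along straight characteristics, correct for the second-order term, and show that the remaining error is small enough to survive the amplification.

### 3.2 Statistical inference

By Theorem 2, a symmetric c.i.d. model can behave unlike every Bayesian model even to first order. Its credible intervals are nevertheless valid. Let

$$\Pi=D\mu(0)\psi(0),\qquad \Sigma=\operatorname{diag}(\theta^\star)-\theta^\star\theta^{\star\top},\qquad \Lambda=\Pi\Sigma\Pi^\top .$$

The matrix $\Lambda$ is the sandwich covariance of the plug-in rule.

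**Proposition 3.** *Let $p$ be any symmetric c.i.d. model with long-context limit $f$ and $r_t=o(t^{-1/2})$.*

*(i) If the context is i.i.d. from $\theta^\star$, then $\sqrt t\,(p(N_t)-\theta^\star)\Rightarrow N(0,\Lambda)$.*

*(ii) If $t\to\infty$ and $n/t\to\theta^\star$, then $\sqrt t\,(\Theta-p(n))\Rightarrow N(0,\Lambda)$ under $P_n$.*

*Hence bootstrap quantile intervals for $v^\top\theta^\star$ have asymptotically exact coverage whenever $v^\top\Lambda v>0$.*

See Appendix B for the proof. Neither constraint alone makes the two covariances agree.

- The c.i.d. recursion $p_t=p_{t-1}+\frac2{t+2}(e_{Y_t}-p_{t-1})$ has asymptotic sampling covariance $\frac43\Sigma/t$, but bootstrap covariance $4\Sigma/t$.
- The order-invariant rule $p(n)=\frac12(n/t+\theta^\star)$ has sampling covariance $\Sigma/(4t)$, but its generated frequencies converge almost surely to $\theta^\star$.

## 4 A De Finetti theorem with vector fields

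The long-context limit does not see the prior. To find what replaces the prior, we consider models that can learn every distribution, so that $f(x)=x$, and examine the next term

$$R(n):=t\,p(n)-n .$$

### 4.1 Representation

**Definition.** A symmetric c.i.d. model is **regular** if:

- $R$ is bounded;
- for each $i$ and each $x\in\Delta$ with $x_i=0$, the coordinate $R_i(n)$ has a positive limit as $t\to\infty$ and $n/t\to x$.

A **drift** is a bounded Borel map $b:\Delta\to\mathbb R^k$ such that:

- $b\in H$ almost everywhere;
- each $b_i$ is continuous and positive at every point of the face $\{\theta_i=0\}$.

We identify drifts that agree almost everywhere.

The boundary condition says that rare documents receive a stable positive pseudo-count. For example, the Dirichlet$(\beta)$ model is regular, and its drift in the theorem below is $\beta-(\sum_i\beta_i)\theta$. No continuity is required in the interior. We write $z_i=\log(\theta_i/\theta_k)$, $i<k$, for the logit coordinates on $\Delta^\circ$.

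**Theorem 4.** *Under a regular model, the law of $\Theta$ is equivalent to Lebesgue measure on $\Delta$. The relation*

$$t\,p(n)=n+E_n\,b(\Theta)\qquad\text{for all }n \tag{5}$$

*is a bijection between regular models and drifts.*

*The model is exchangeable if and only if $(b_1,\dots,b_{k-1})=\nabla_zV$ almost everywhere for some Lipschitz $V:\mathbb R^{k-1}\to\mathbb R$. In that case its prior has density proportional to $e^V$ in logit coordinates.*

See Appendix C for the proof. For a Bayesian model, (5) is the integration by parts used by Diaconis and Ylvisaker [6]. In general it is a nonlinear equation, because the expectation is taken under the unknown model. The theorem says that it has exactly one solution even when no prior has score $b$.

For $k=2$ every drift is a gradient. For $k\ge3$ the non-exchangeable models form an infinite-dimensional family.

### 4.2 Case study: a linear model

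Let $b(\theta)=Q\theta$, where $Q$ has positive off-diagonal entries and zero column sums. By (3), equation (5) reads $tp=n+Qp$. Thus $Qp(0)=0$ and

$$p(n)=(tI-Q)^{-1}n\qquad(t\ge1).$$

This is the rule of Stephens and Donnelly [16].

The gradient condition requires $\theta_j\big(Q_{ij}-(Q\theta)_i\big)$ to be symmetric in $i$ and $j$. Letting $\theta_i\to0$ shows that $Q_{ij}$ cannot depend on $j\ne i$. So the only exchangeable members are the Dirichlet models.

For instance, take $k=3$ with $Q_{i+1,i}=2$ and $Q_{i-1,i}=1$, indices modulo 3. Then $p(0)$ is uniform and $p(e_1)=(14,9,8)/31$. The sequences $(1,2)$ and $(2,1)$ have probabilities $9/93$ and $8/93$.

### 4.3 Length generalization

One might hope that the two constraints propagate exchangeability from the pre-training lengths to all lengths. They do not.

**Corollary 5.** *Let $k\ge3$ and $T\ge1$. There is a regular model with a smooth drift that equals Laplace's rule $p_i(n)=(n_i+1)/(t+k)$ for all $t\le T$ and is not exchangeable.*

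See Appendix D for the proof. On data from the uniform prior, this model has exactly optimal pre-training loss up to length $T$. It also has zero c.i.d. penalty at every length.

## 5 Discussion

Order invariance and the martingale property describe a statistician who solves an estimating equation and reports its sampling uncertainty correctly. Exchangeability adds integrability. The estimating function must come from a likelihood, and the drift must come from a prior.

Our results concern finite alphabets without covariates, with both constraints holding exactly. Theorem 2 is local and assumes a smooth limit. Proposition 3 assumes that the true distribution lies in the fitted family. Theorem 4 covers only regular models, and we have not classified the second-order terms for lower-dimensional families. We also do not show that a particular architecture can represent the models we construct.

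## A Proof of Theorem 2

### A.1 From models to estimating equations

**(a) implies (b).** Fix $x\in U$ and a small $\gamma>0$. Let $t\to\infty$ with $n/t\to x$, and put $s=\lfloor(1+\gamma)t\rfloor$. Deterministically, $\|X_s-n/t\|\le C\gamma$. The martingale property, Taylor's formula and (3) give

$$p(n)=E_nf(X_s)+o(1)=f(n/t)+\frac{s-t}{s}\,Df(n/t)\big(p(n)-n/t\big)+O(\gamma^2)+o(1).$$

In the limit, $\frac{\gamma}{1+\gamma}Df(x)(f(x)-x)=O(\gamma^2)$. Now let $\gamma\to0$.

**(b) implies (c).** Take a convex neighborhood on which (b) holds, and $x$ close to $\theta^\star$. By (b), $f$ is constant along the solution of $x'=f(x)-x$ started at $x$. That solution therefore traces the segment from $x$ to $f(x)$. Hence $f$ is constant on this segment, and $f\circ f=f$.

It follows that $\Pi=Df(\theta^\star)$ is a projection of $H$, say of rank $d$. Following Cartan [3], put

$$\chi(x)=\Pi\,(f(x)-\theta^\star)+(I-\Pi)(x-f(x)).$$

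Then $D\chi(\theta^\star)=I$ and $\chi\circ f=\Pi\chi$. Factor $\Pi=JL$ with $LJ=I_d$, and set $\mu(\eta)=\chi^{-1}(J\eta)$ and $h=L\chi$. We obtain $f=\mu\circ h$ and $h\circ\mu=\mathrm{id}$. Define

$$\psi(\eta)y=Dh(\mu(\eta))\Big(y-\mu(\eta)\sum_iy_i\Big).$$

This satisfies (4). The map $h=h\circ f$ is constant on the segment from $f(x)$ to $x$. Differentiating along the segment at $f(x)$ gives $\psi(h(x))x=0$.

### A.2 From estimating equations to models

If $d=0$, take the i.i.d. model. Otherwise $H=\operatorname{range}D\mu(0)\oplus(H\cap\ker\psi(0))$. Give $H$ an inner product in which this sum is orthogonal and $D\mu(0)$ is an isometry. For small $\rho$, the operator norms of $D\mu(\eta)$ and $\psi(\eta)|_H$ are at most $1.1$ on $\|\eta\|\le\rho$.

For real vectors $n$ and a large $t_0$, define the convex sets

$$\Gamma_a=\{n\in\mathbb R^k:\ t>t_0,\ \|n/t-\theta^\star\|<a\rho\},\qquad a=3,4,5 .$$

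Let $\mathcal S^m$ be the class of smooth functions on $\Gamma_5$ whose $j$th derivatives are $O(t^{m-j+\epsilon})$ for all $j\ge0$ and $\epsilon>0$.

**Confining the estimator with a barrier.** On $\|\eta\|<\rho$, let

$$W(\eta)=\exp\frac1{\rho^2-\|\eta\|^2},\qquad F(\eta,n)=\nabla W(\eta)-\psi(\eta)n .$$

Differentiating $\psi\mu=0$ gives $D\psi[u]\mu=-u$. Therefore

$$\partial_\eta F\,u=\nabla^2W\,u+tu-D\psi[u]\,(n-t\mu(\eta)).$$

The function $W$ is convex, and $\|n-t\mu(\eta)\|\le6.1\rho t$ on $\Gamma_5$. After decreasing $\rho$, we thus have

$$u^\top\partial_\eta F\,u\ge0.9\,t\,\|u\|^2 . \tag{6}$$

Also $\eta^\top F\to\infty$ as $\|\eta\|\to\rho$. By Brouwer's theorem and (6), $F(\cdot,n)$ has a unique zero $\hat\eta(n)$, and this zero is smooth in $n$.

Put $q=\mu\circ\hat\eta$. Let $A=\partial_\eta F$ and $B=\partial_\eta^2F$, both evaluated at $(\hat\eta(n),n)$. Then $D\hat\eta=A^{-1}\psi$, so

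$$\|Dq(n)|_H\|\le1.4/t. \tag{7}$$

We claim that $\hat\eta\in\mathcal S^0$. Since $\|\nabla W(\hat\eta)\|\le Ct$ and $W\le C(1+\|\nabla W\|)$, we have $W(\hat\eta)\le Ct$. Hence $(\rho^2-\|\hat\eta\|^2)^{-1}=O(\log t)$, and every derivative $\partial_\eta^lF$ at $\hat\eta$ is $O(t^{1+\epsilon})$.

Now differentiate $F(\hat\eta(n),n)=0$ a total of $j$ times. This expresses $A\,D^j\hat\eta$ as a sum of terms of two kinds:

- $\partial^l_\eta F[D^{j_1}\hat\eta,\dots,D^{j_l}\hat\eta]$, with $l\ge2$ and $\sum j_i=j$;
- $D^l\psi[D^{j_1}\hat\eta,\dots,D^{j_l}\hat\eta]$, with $\sum j_i=j-1$.

By induction each term is $O(t^{1-j+\epsilon})$, and (6) proves the claim. Consequently $q\in\mathcal S^0$ and $A,B\in\mathcal S^1$.

**Following the characteristics.** For $s\ge0$ let $n_s=n+s\,q(n)$, which lies in $\Gamma_5$. Since $\psi\mu=0$,

$$\hat\eta(n_s)=\hat\eta(n),\qquad A(n_s)=A(n)+sI,\qquad B(n_s)=B(n)-s\,(D^2\psi)\mu . \tag{8}$$

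Write $\dot\phi=D\phi\,q$ for the derivative along these rays. Then $Dq\,q=0$, and differentiating this identity gives $(Dq)^{\boldsymbol\cdot}=-(Dq)^2$.

The leading term of $\mathcal Cq$ is therefore

$$g=\tfrac12\sum_jq_j\,\partial_j^2q\in\mathcal S^{-2}.$$

We construct an $H$-valued $G\in\mathcal S^0$ with $\ddot G=g$. With $u_j=A^{-1}\psi e_j$, implicit differentiation gives

$$\partial_j^2q=D^2\mu[u_j,u_j]+D\mu\,A^{-1}\big(2D\psi[u_j]e_j-B[u_j,u_j]\big).$$

Substituting (8) shows that

$$s^2g(n_s)=\Phi\big(\hat\eta(n),A(n)/s,B(n)/s\big),$$

where $\Phi(\eta,A',B')$ is smooth on the compact set $\{\|\eta\|\le\rho,\ \|A'\|\le\frac12,\ \|B'\|\le1\}$. For large $t_0$, the arguments lie in this set whenever $s\ge t^2$.

Put $g_\infty=\Phi(\hat\eta,0,0)$ and $g_1=g-g_\infty/t^2\in\mathcal S^{-2}$. For every $j\ge0$,

$$\big\|D_n^j[g_1(n_s)]\big\|\le\begin{cases}C\,t^{-j+\epsilon}(t+s)^{-2},& s\le t^2,\\ C\,t^{1-j+\epsilon}s^{-3},& s\ge t^2.\end{cases} \tag{9}$$

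The first bound follows from the chain rule, since $D^l_nn_s=O((t+s)t^{-l+\epsilon})$ for $l\ge1$. For the second, write

$$s^2g_1(n_s)=\Phi(\hat\eta,A/s,B/s)-\Phi(\hat\eta,0,0)(1+t/s)^{-2}.$$

The right side is a smooth function of $(\hat\eta,A/s,B/s,t/s)$ that vanishes when its last three arguments vanish. The bound follows because $A,B,t\in\mathcal S^1$.

By (9),

$$G(n)=-g_\infty(n)\log t+\int_0^\infty s\,g_1(n_s)\,ds$$

belongs to $\mathcal S^0$. Along a ray, $g_\infty$ is constant and $\dot t=1$. The integral evaluated at $n_r$ equals $\int_r^\infty(s-r)g_1(n_s)\,ds$. Differentiating twice in $r$ gives $\ddot G=g_\infty/t^2+g_1=g$.

**Correcting the second-order term.** Let $w=Dq\,G-\dot G$, an $H$-valued element of $\mathcal S^{-1}$. Using $(Dq)^{\boldsymbol\cdot}=-(Dq)^2$, we find

$$\dot w+Dq\,w=-\ddot G=-g.$$

Set $\tilde p=q+w$. On $\Gamma_4$, Taylor's formula yields

$$\mathcal C\tilde p=Dq\,q+(Dq\,w+\dot w+g)+O(t^{-3+\epsilon})=O(t^{-3+\epsilon}). \tag{10}$$

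For large $t_0$, the values of $\tilde p$ lie in the closed ball $K$ of radius $2\rho$ about $\theta^\star$. For small $\rho$, $K\subset\Delta^\circ$.

**Passing to an exact solution.** At context length $T$, set $p^T=\tilde p$ on $\Gamma_5$ and $p^T=\theta^\star$ elsewhere. Extend backward by Lemma 1. All values of $p^T$ lie in $K$.

Let $\zeta=p^T-\tilde p\in H$. For a lattice point $n\in\Gamma_4$ with $t<T$, the equation $\mathcal Cp^T(n)=0$ becomes

$$\zeta(n)=\mathcal C\tilde p(n)+\sum_j\zeta_j(n)\big[\tilde p(n+e_j)-\tilde p(n)\big]+\sum_jp^T_j(n)\,\zeta(n+e_j).$$

The middle term is $Dq(n)\zeta(n)+O(t^{-2+\epsilon}\|\zeta(n)\|)$. By (7) and (10), for large $t_0$,

$$\Big(1-\frac3{2t}\Big)\|\zeta(n)\|\le\sum_jp_j^T(n)\,\|\zeta(n+e_j)\|+Ct^{-3+\epsilon}. \tag{11}$$

Generate from $p^T$, starting at $n\in\Gamma_3$, and stop at time $T$ or on leaving $\Gamma_4$. We have $\|N_s-s\theta^\star\|\le3\rho s+\|M_s\|$, where $M$ is a martingale with bounded increments and $M_t=0$. By Azuma's inequality, the probability of leaving $\Gamma_4$ at time $s$ is at most $Ce^{-cs}$.

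The stopped process remains in $\Gamma_5$. There $\|\zeta\|\le4\rho$, and $\zeta=0$ at time $T$. Iterate (11), using $\prod_{u=t}^{s}(1-\frac3{2u})^{-1}\le C(s/t)^{3/2}$. For $\epsilon<\frac12$ this gives

$$\|\zeta(n)\|\le C\sum_{s\ge t}(s/t)^{3/2}\big(s^{-3+\epsilon}+e^{-cs}\big)\le Ct^{-2+\epsilon},$$

uniformly in $T$.

A subsequence of $p^T$ converges pointwise to a map $p:\mathbb N^k\to K$ satisfying (1). On $\Gamma_3$ we have $p=q+O(t^{-1+\epsilon})$. Finally, let $x=n/t$ be close enough to $\theta^\star$ that $\|h(x)\|\le\rho/2$. Then (6) gives

$$0.9\,t\,\|\hat\eta(n)-h(x)\|\le\|F(h(x),n)\|=\|\nabla W(h(x))\|\le C .$$

Thus $q(n)=f(x)+O(1/t)$. This proves (a) with the stated rate.

### A.3 The exchangeable case

Under (2), the sum of the log predictions along an increasing lattice path depends only on its endpoints. Apply this to the two paths around a coordinate rectangle with sides of order $t$, and let $t\to\infty$. With $\bar f(y)=f(y/\sum_iy_i)$, the Riemann sums show that $\sum_j\log\bar f_j\,dy_j$ has zero integral around small coordinate rectangles near $\theta^\star$. Hence the matrix $(\partial_j\log\bar f_i)$ is symmetric.

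At $y=\mu(\eta)$ we have $D\bar f=D\mu\,\psi$, so symmetry says that $S^\top\psi=\psi^\top S$. Multiplying on the left by $D\mu^\top$ gives $\mathcal I\psi=S$. ∎

## B Proof of Proposition 3

Part (i) follows from the central limit theorem and the delta method.

For (ii), take a small closed ball about $\theta^\star$ inside $U$, and let $\tau$ be the exit time of $X_s$ from it. Put $\xi_{s+1}=e_{Y_{s+1}}-p(N_s)$. For $s<\tau$, Taylor's formula and Theorem 2(b) give

$$f(X_{s+1})-f(X_s)=\frac{Df(X_s)\,\xi_{s+1}}{s+1}+O\big(r_s/s+s^{-2}\big).$$

Summing, we obtain

$$f(X_{s\wedge\tau})-f(X_t)=M_s+o(t^{-1/2}) \tag{12}$$

uniformly in $s$. Here $M$ is a martingale with increments $O(1/s)$, so $E_n\sup_s\|M_s\|^2=O(1/t)$. It follows that $\sup_{s\le\tau}\|p(N_s)-\theta^\star\|\to0$ in probability.

Next write

$$X_s=\frac tsX_t+\frac1s\sum_{u=t}^{s-1}p(N_u)+\frac1s\sum_{u=t}^{s-1}\xi_{u+1}.$$

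By Azuma's inequality, the last term tends to zero in probability, uniformly over $s\ge t$. Therefore $\sup_{s\le\tau}\|X_s-\theta^\star\|\to0$ in probability. In particular $P_n(\tau<\infty)\to0$.

The total conditional covariance of $\sqrt t\,M$ thus converges in probability to $\Pi\Sigma\Pi^\top$, and its increments are $O(t^{-1/2})$. The martingale central limit theorem [13] gives $\sqrt t\,M_\infty\Rightarrow N(0,\Lambda)$. On $\{\tau=\infty\}$ we have $f(X_s)\to\Theta$, so (12) proves (ii).

Finally, under i.i.d. sampling $N_t/t\to\theta^\star$ almost surely. By (ii), the quantiles of $\sqrt t\,v^\top(\Theta-p(N_t))$ converge to those of $N(0,v^\top\Lambda v)$. Coverage now follows from (i). ∎

## C Proof of Theorem 4

**Writing models as urns.** For $\kappa>0$ and $\alpha\ge k\kappa$, let $\mathcal K=\{a\in\mathbb R^k:a_i\ge\kappa,\ \sum_ia_i=\alpha\}$. Any map $a:\mathbb N^k\to\mathcal K$ defines an order-invariant model

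$$p(n)=\frac{n+a(n)}{t+\alpha},$$

which we call an urn. A direct calculation gives

$$\sum_jp_j(n)\,a(n+e_j)-a(n)=(t+1+\alpha)\,\mathcal Cp(n). \tag{13}$$

So an urn is c.i.d. exactly when $a(N_s)$ is a martingale.

Every regular model is an urn, for small $\kappa$ and all large $\alpha$. Indeed, compactness gives $\delta>0$ such that $R_i(n)\ge\delta$ whenever $t$ is large and $n_i\le\delta t$. At all other $n$, $p_i(n)$ is bounded below. Hence $a=R+\alpha p$ takes values in $\mathcal K$. In the same way, for a drift $b$ the map $\bar b(\theta)=b(\theta)+\alpha\theta$ takes values in $\mathcal K$ almost everywhere.

If a symmetric c.i.d. model has bounded $R$, then the martingale $p(N_s)$ has increments $O(1/s)$. Hence

$$E_n\|\Theta-n/t\|^2\le C/t. \tag{14}$$

In particular, a symmetric c.i.d. model that satisfies (5) for some drift is regular.

**Comparing two urns.** Let $\omega_i(n)=1/((t+\alpha)(n_i+\kappa))$. For any urn, $\omega_i(n)\le p_i(n)/(n_i+\kappa)^2$. Therefore

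$$E_n\sum_{s\ge t}\omega_i(N_s)\le E_n\sum_{s\ge t}\frac{\mathbf 1\{Y_{s+1}=i\}}{(N_{s,i}+\kappa)^2}\le\sum_{m\ge0}\frac1{(m+\kappa)^2}<\infty. \tag{15}$$

For two urns $a,a'$, the chain rule and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P_n\|P_n')\le E_n\sum_{s\ge t}\sum_i\big(a_i-a_i'\big)^2(N_s)\,\omega_i(N_s)\le C. \tag{16}$$

So all urn laws started from $n$ are mutually absolutely continuous. They include the Pólya urn with constant $a$, which is a Dirichlet mixture of i.i.d. laws. Under every urn, therefore, $\Theta=\lim X_s$ exists and has a law equivalent to Lebesgue measure.

**Every regular model has a unique drift.** By (13), $R(N_s)=a(N_s)-\alpha p(N_s)$ is a bounded martingale. Let $Z=\limsup_sR(N_s)$, taken coordinatewise. Let $b(\theta)$ be the expectation of $Z$ under i.i.d. sampling from $\theta$.

The variable $Z$ is invariant under finite permutations of the sequence. By the Hewitt–Savage zero–one law [7], $Z=b(\theta)$ almost surely under i.i.d. sampling from $\theta$. Hence $Z=b(\Theta)$ almost surely under the Pólya urn, and by (16) also under our model. Martingale convergence now gives (5), and shows that $b\in H$ almost everywhere.

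Suppose $x_i=0$, and let $\beta>0$ be the limit of $R_i$ at $x$. Given $\gamma>0$, we have $|R_i(n)-\beta|\le\gamma$ for large $t$ and $n/t$ in some open neighborhood of $x$. By the strong law, $|b_i-\beta|\le\gamma$ throughout that neighborhood. So $b$ is a drift.

It is unique because (5) forces $R(N_s)\to b(\Theta)$ almost surely.

**Every drift has a model.** The set of maps $a:\mathbb N^k\to\mathcal K$ is convex, and compact in the product topology. Define a self-map by

$$(\mathcal Ta)(n)=E^a_n\,\bar b(\Theta).$$

If $a^m\to a$ pointwise, then (15), (16) and dominated convergence give $\mathrm{KL}(P^a_n\|P_n^{a^m})\to0$. By Pinsker's inequality, $\mathcal T$ is continuous. The Schauder–Tychonoff theorem gives a fixed point $a$.

For this fixed point $a(N_s)$ is a martingale, so the urn is c.i.d. by (13). Then $p(n)=E_n\Theta$, and $R(n)=a(n)-\alpha p(n)=E_nb(\Theta)$. This is (5).

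**The model is unique.** Let $p,p'$ be regular with the same drift. Write them as urns with common $\kappa$ and $\alpha$, so that $a(n)=E_n\bar b(\Theta)$ and $a'(n)=E_n'\bar b(\Theta)$. Define

$$v_i(n)=2\inf_{y\in\mathbb R}\big\{E_n(\bar b_i(\Theta)-y)^2+E_n'(\bar b_i(\Theta)-y)^2\big\}.$$

Cauchy–Schwarz and the inequality $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ give

$$(a_i-a_i')^2(n)\le v_i(n)\,\mathrm{KL}(P_n\|P_n'). \tag{17}$$

The $v_i$ are bounded. By (14), $v_i(n)\to0$ whenever $t\to\infty$ and $n/t$ tends to a point of the face $\{\theta_i=0\}$. By compactness, for each $\gamma>0$ there is $\lambda>0$ such that $v_i(n)\le\gamma$ when $t$ is large and $n_i\le\lambda t$. When $n_i>\lambda t$, we have instead $\omega_i(n)\le1/(\lambda t^2)$.

Let $D_T$ be the supremum of $\mathrm{KL}(P_n\|P'_n)$ over contexts of length at least $T$. It is finite by (16). Substituting (17) into (16) and using (15), we get for large $T$

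$$D_T\le C\Big(\gamma+\frac1{\lambda T}\Big)D_T,$$

where $C$ does not depend on $\gamma$ or $T$. Taking $\gamma$ small and then $T$ large forces $D_T=0$. The models thus agree at all lengths from $T$ on, and by Lemma 1 they agree everywhere.

**Gradient drifts give exchangeable models.** Suppose $(b_1,\dots,b_{k-1})=\nabla_zV$. Extend $V$ to $\mathbb R^k$ by invariance under adding a constant to all coordinates, with $\theta=\operatorname{softmax}(z)$.

The Lipschitz function $V+\alpha\log\sum_ie^{z_i}$ has partial derivatives $\bar b_i\ge\kappa$ almost everywhere. Hence $V(z)\le C-\kappa\sum_i|z_i|$ whenever $\max_iz_i=0$. So $e^V$ is integrable on $\mathbb R^{k-1}$ and defines a prior.

Write $\theta^n=\prod_i\theta_i^{n_i}$, so that $\partial_{z_i}\theta^n=(n_i-t\theta_i)\theta^n$. Then

$$0=\int\partial_{z_i}\big(\theta^ne^V\big)\,dz=\int(n_i-t\theta_i+b_i)\,\theta^ne^V\,dz .$$

The Bayesian model with this prior therefore satisfies (5). By uniqueness, it is the model with drift $b$.

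**Exchangeable models have gradient drifts.** Suppose the model is exchangeable. By De Finetti's theorem it is Bayesian, with the law of $\Theta$ as its prior. This prior has a density $\pi(z)$ that is positive almost everywhere. Equation (5) says that

$$\int(\partial_{z_i}\phi+b_i\phi)\,\pi\,dz=0$$

for every monomial $\phi=\theta^n$.

Polynomials are dense in $C^1(\Delta)$, and $\partial_{z_i}$ has bounded coefficients in the coordinates $\theta$. The identity therefore extends to $\phi\in C_c^\infty(\mathbb R^{k-1})$. Thus $\partial_{z_i}\pi=b_i\pi$ weakly.

For $\gamma>0$, the functions $\log(\pi+\gamma)$ have uniformly bounded weak derivatives $b_i\pi/(\pi+\gamma)$. Letting $\gamma\to0$ shows that $\log\pi$ has a Lipschitz version with gradient $(b_1,\dots,b_{k-1})$. ∎

## D Proof of Corollary 5

Let $u$ be a smooth $H$-valued field, compactly supported in $\Delta^\circ$, with $\|u\|_\infty\le\frac12$. Consider the drift $\mathbf 1-k\theta+u(\theta)$. By Appendix C, its model is an urn $a^u$ with $\alpha=k$ and $\kappa=\frac12$, and

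$$a^u(n)=\mathbf 1+E_n^u\,u(\Theta).$$

The case $u=0$ is Laplace's rule. By (15), (16) and Pinsker's inequality,

$$a^u(n)-\mathbf 1=E_n^0\,u(\Theta)+O(\|u\|_\infty^2). \tag{18}$$

The map $u\mapsto a^u(n)$ is continuous. Indeed, if $u_m\to u$ uniformly, then every pointwise limit point of $a^{u_m}$ solves the fixed-point equation for $u$, whose solution is unique.

Choose disjoint open balls $B_1,B_2$ with closures in $\Delta^\circ$. Since $k\ge3$, there is a field $u_1$ supported in $B_1$ whose curl in logit coordinates is not identically zero.

Let $Lu$ be the collection of vectors $E_n^0u(\Theta)\in H$ over all $n$ of total $T$. The monomials $\theta^n$ of degree $T$ are linearly independent on $B_2$. So $L$ has a linear right inverse $J$ whose values are smooth fields supported in $B_2$.

By (18), the continuous map

$$y\longmapsto y-\big(a^{\gamma u_1+Jy}(n)-\mathbf 1\big)_{n:\,t=T}=-\gamma Lu_1+O\big((\gamma+\|y\|)^2\big)$$

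sends the closed ball of radius $\gamma(\|Lu_1\|+1)$ into itself when $\gamma>0$ is small. By Brouwer's theorem it has a fixed point.

The corresponding model equals Laplace's rule at length $T$, and by Lemma 1 at all shorter lengths. On $B_1$ its drift is the sum of a gradient and $\gamma u_1$, so it is not a gradient. By Theorem 4, the model is not exchangeable. ∎
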